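# Does a noisy image have a fixed price? Minimax Scaling Laws for Generation from Noisy Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models can be trained on a few clean samples together with many noisy ones. Daras, Cherapanamjeri and Daskalakis model this with a $k$-component Gaussian mixture in $\mathbb R^d$ whose samples have known noise levels $\sigma_i\ge1$. For recovering the mixing distribution, they show that a noisy sample has a fixed price: it is worth $\sigma^{-4}$ clean samples in the dimension-dependent part of the error and $\sigma^{-(4k-2)}$ in the rest. We determine how far this extends to *generation*, meaning learning the clean law in squared Hellinger distance, for fixed $k\ge2$ and $d\ge2$.

For means in the unit ball, we find the minimax rate up to constants for every list of noise levels. At target error $\varepsilon$, the price $\sigma^{-4}$ becomes $\max\{\sigma^{-2k},\varepsilon\sigma^{-4}\}$. For unrestricted means, $k\ge3$ and bounded noise levels, we find the rate up to logarithmic factors. The price is then $\max\{\varepsilon,w\}^{1-1/\sigma^2}$, where $w$ is a lower bound on the class weights. If $w=0$, noise therefore changes the *exponent* of the scaling law: $n\ge d$ samples at a fixed level $\sigma$ have minimax risk $(d/n)^{\sigma^2/(2\sigma^2-1)}$, up to logarithms. For $k=2$ the exponent is $(\sigma^2+1)/(2\sigma^2)$.

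## 1 Introduction

Whoever builds a training set must decide how to divide a budget between clean and corrupted data. Daras et al. (2025a) showed experimentally that a diffusion model loses little when most of its training images are noisy, provided that some are clean. They supported this with minimax rates for Gaussian mixtures, from which they drew two conclusions. First, noisy samples pay for the ambient dimension at a discount $\sigma^{-4}$ that does not depend on the number of classes. Second, in large datasets a noisy sample can be assigned a price that does not depend on the dataset size.

Their rates concern the Wasserstein distance between *mixing distributions*, whereas a generative model has to reproduce the *clean law*. These tasks have different hard instances. Nearly coincident means are hard to recover, but confusing them hardly changes the clean law. The obstacles to generation are features that are plain in clean data and hidden in noisy data.

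We identify two such features and prove that they determine the price. Neither conclusion above carries over to generation in general (Table 1).

| Task | Model | Price of a sample at level $\sigma$ |
|---|---|---|
| Mixing distribution, dimension term (Daras et al.) | bounded means | $\sigma^{-4}$ |
| Generation | unit ball, $k\ge2$, $d\ge\sigma^{4k}$ | $\max\{\sigma^{-2k},\ \varepsilon\sigma^{-4}\}$ |
| Generation | any means and weights, $k=2$, $\sigma$ fixed | $\varepsilon^{(\sigma^2-1)/(\sigma^2+1)}$ |
| Generation | any means, weights $\ge w$, $k\ge3$, $\sigma$ fixed | $\max\{\varepsilon,w\}^{1-1/\sigma^2}$ |

*Table 1: Worst-case prices, in clean samples, at small squared Hellinger error $\varepsilon$. Constants depend on $k$. The last two rows omit logarithms and constants depending on $\sigma$.*

**Our contributions** are the following.

- In the bounded model of Daras et al., we give the minimax rate for generation up to constants, with a polynomial-time estimator for fixed $k$. It involves a new effective sample size, $\sum_i\sigma_i^{-2k}$.
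- For unrestricted means, we construct three-class mixtures for which replacing $N$ clean samples requires about $d(N/d)^{2-1/\sigma^2}$ noisy ones, whatever the training method.
- For fixed $k\ge3$ and bounded noise levels, we show that this example is the worst case up to logarithms, for every combination of noise levels and every lower bound on the weights. We also settle $k=2$ for clean data combined with one noisy level.

## 2 Background and Related Work

### 2.1 Learning generative models from noisy data

Write $N_l=\sum_i\sigma_i^{-2l}$. For fixed $k$ and bounded means, Daras et al. (2025a) obtain the $W_1$ rate
$$(d/N_2)^{1/4}+N_{2k-1}^{-1/(4k-2)}$$
once both effective sample sizes are large enough. This extends the equal-noise results of Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al. (2023). The principle that a moment of order $l$ costs $\sigma^{2l}$ samples also drives multi-reference alignment (Bandeira et al., 2020). Later work on noisy training gives logarithmic deconvolution rates (Lu et al., 2025) and bias–variance bounds at high diffusion times (Daras et al., 2025b).

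### 2.2 Density estimation for Gaussian mixtures

With clean data and bounded means, the minimax squared Hellinger risk is of order $d/n$ (Doss et al., 2023). He and Cheng (2026) attain it in polynomial time. Compton and Li (2026) obtain nearly parametric rates on the line with unrestricted parameters. For unequal noise levels, Soloff et al. (2025) bound the average Hellinger error of the *observed* densities. To our knowledge, the minimax rate for the *clean* density of a finite mixture under heterogeneous noise has not been determined.

Noise-dependent exponents are known for deconvolution over infinite-dimensional analytic classes (Butucea and Tsybakov, 2008), where they come from high frequencies. Ours occur in a finite-dimensional family and come from rare classes. We place a class of weight $\omega$ at distance of order $\sqrt{\log(1/\omega)}$, as in sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). Our two-class example is an instance of that model.

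## 3 Method

**Problem Setting.** For a distribution $D$ on $\mathbb R^d$, let $P_D^\sigma=D*\mathcal N(0,\sigma^2I)$. The clean law is $P_D=P_D^1$. We observe independent $X_i\sim P_D^{\sigma_i}$ for $i\le n$, with known $\sigma_i\ge1$, and must output a law close to $P_D$. Let $\mathrm{He}_\alpha^\sigma$ be the scaled Hermite polynomial with $\mathbb E\,\mathrm{He}^\sigma_\alpha(u+\sigma Z)=u^\alpha$ for standard Gaussian $Z$. We write $x_V$ for the projection of $x$ onto a subspace $V$. Polynomials in $x_V$ refer to an orthonormal basis of $V$.

**Algorithm 1 (means in the unit ball).**

1. Sort the samples by noise level and deal them in turn into three blocks.
2. On block 1, average $X_iX_i^\top-\sigma_i^2I$ with weights proportional to $\sigma_i^{-4}$. Let $V$ be spanned by the top $\min\{k,d\}$ eigenvectors.
3. On block 2, for each $|\alpha|\le k-1$, average $(X_i-X_{i,V})\,\mathrm{He}_\alpha^{\sigma_i}(X_{i,V})$ with weights proportional to $\sigma_i^{-2k}$. Call the result $\hat f_\alpha$, and set $W=V+\mathrm{span}\{\hat f_\alpha\}$.
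4. On block 3, for each $|\alpha|\le2k-1$, average $\mathrm{He}_\alpha^{\sigma_i}(X_{i,W})$ with weights proportional to $\sigma_i^{-(4k-2)}$.
5. Return the $k$-atomic law whose moments are closest to these averages. Search over $n^{-1/2}$-nets of the unit ball of $W$ and of the weight simplex.

**Algorithm 2 (any means, weights at least $w$, noise levels at most $\bar\sigma$).** Put $T=n/d$ and $\kappa^2=50k(\log T)/T$, and sort the samples by increasing noise level.

1. For each set of $d$ even-indexed samples, take a $T^{-1/2}$-net of the ball of radius $\bar\sigma\sqrt T$ around its average.
2. Form the list $\mathcal L$ of mixtures of $k'\le k$ net points, with repetitions allowed. Take the weights from a $(1/T)$-net, in $\ell_1$, of the probability vectors with all entries at least $w$.
3. For each pair $F,F'\in\mathcal L$, use the odd-indexed samples to test the Hellinger balls of radius $\kappa$ around $P_F^{\sigma_i}$ against those around $P_{F'}^{\sigma_i}$ (Lemma B.5).
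4. Let $\mathrm{dist}(F,F')^2=\sum_{i\text{ odd}}H^2(P_F^{\sigma_i},P_{F'}^{\sigma_i})$. Score each candidate by its largest distance to a candidate that beat it, or zero if none did. Return a candidate of least score.

**Method Discussion.** Algorithm 1 combines the range finder of He and Cheng (2026) with the weighting idea of Daras et al. (2025a). He and Cheng use all degrees up to $2k-2$ in step 3, which here would cost $d/N_{2k-1}$. We show that degree $k-1$ suffices. Algorithm 2 is a tournament (Birgé, 1983) over candidates built from subsets of the data, as in sample compression (Ashtiani et al., 2020). It fits the noisy laws, and the main work is to determine what this implies about the clean law.

## 4 Theoretical Results

### 4.1 Setting

Let $H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2$. It is jointly convex and subadditive over products. It satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ and
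$$\frac14\int\frac{(p-q)^2}{p+q}\le H^2(P,Q)\le\frac12\int\frac{(p-q)^2}{p+q}.\tag{1}$$
Distinguishing two laws takes on the order of $1/H^2$ samples, so this loss measures how long generated data can pass for real data.

**Definition 4.1.** Let $\mathcal B_k$ be the distributions with at most $k$ atoms, all in the unit ball. For $0\le w\le1/k$, let $\mathcal U_{k,w}$ be those with at most $k$ atoms, located anywhere, each of mass at least $w$. The minimax risk of a class is
$$\mathcal R(\mathcal C)=\inf_{\hat P}\sup_{D\in\mathcal C}\mathbb E\,H^2(\hat P,P_D),$$
where $\hat P$ may be any probability law computed from the data.

The rate for bounded means is
$$\varepsilon_B=\min\Big\{1,\ \min\Big(\frac d{N_k},\sqrt{\frac d{N_2}}\Big)+\frac1{N_{2k-1}}\Big\}.$$
Write $s=\sigma^{-2}$ and $s_i=\sigma_i^{-2}$. For $n\ge d$, define $\varepsilon_U,\varepsilon_2\in(0,1]$ by
$$\sum_{i=1}^n\varepsilon_U\max\{\varepsilon_U,w\}^{1-s_i}=d,\qquad\sum_{i=1}^n\varepsilon_2^{\,2/(1+s_i)}=d.\tag{2}$$
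Both solutions are unique and lie in $[d/n,\sqrt{d/n}]$.

### 4.2 Main theoretical results and discussion

**Theorem 4.2 (Upper bounds).** *Let $k,d\ge2$.*

*(a) For all $\sigma_i\ge1$, $\mathcal R(\mathcal B_k)\le C_k\,\varepsilon_B$. For fixed $k$, this is attained with $\mathrm{poly}(n,d)$ arithmetic operations.*

*If $n\ge d$ and all $\sigma_i\in[1,\bar\sigma]$, then with $C=C(k,\bar\sigma)$:*

*(b) $\mathcal R(\mathcal U_{k,w})\le C\,\varepsilon_U\log^C(en/d)$.*

*(c) $\mathcal R(\mathcal U_{2,0})\le C\,\varepsilon_2\log^C(en/d)$.*

**Discussion.** Part (a) is proved in Appendix A. Its dimension term is the error from projecting onto the learned subspace. Principal components alone give $\sqrt{d/N_2}$, and moments of order up to $k$ improve this to $d/N_k$ once they can be estimated well enough.

Parts (b) and (c) are proved in Appendix B. Given two mixtures, we find one class that accounts for their clean distance up to logarithms, and we show that the other classes cannot cancel its contribution under noise. A class of weight $\omega$ keeps roughly a fraction $\omega^{1-s}$ of that contribution, or more.

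**Corollary 4.3 (Two noise levels).** *Suppose there are $n_0$ clean samples and $n_1$ samples at level $\sigma$, with $n_0+n_1\ge d$ and $w=0$. Then $N_l=n_0+n_1\sigma^{-2l}$, and within a factor of two,*
$$\varepsilon_U\asymp\min\Big\{\frac d{n_0},\Big(\frac d{n_1}\Big)^{\frac{\sigma^2}{2\sigma^2-1}}\Big\},\qquad\varepsilon_2\asymp\min\Big\{\frac d{n_0},\Big(\frac d{n_1}\Big)^{\frac{\sigma^2+1}{2\sigma^2}}\Big\}.$$

Indeed, each equation in (2) then has two terms. Both are at most $d$, and one is at least $d/2$.

**Theorem 4.4 (Lower bounds).** *Let $d\ge2$ and $\sigma_i\ge1$. There are $c_k>0$ and an absolute $c>0$ such that:*

*(a) For $k\ge2$, $\mathcal R(\mathcal B_k)\ge c_k\,\varepsilon_B$.*

*(b) For $k\ge3$ and $n\ge d$, $\mathcal R(\mathcal U_{k,w})\ge c\,\varepsilon_U/\sqrt{\log(en/d)}$.*

*(c) In the setting of Corollary 4.3, $\mathcal R(\mathcal U_{2,0})\ge c\,\varepsilon_2/\sqrt{\log(en/d)}$.*

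These bounds apply to the output law of any trained sampler. Since $\mathrm{KL}\ge2H^2$, they also apply to excess test log-loss. The examples for (b) and (c) only need means of norm $O(\sqrt{\log(en/d)})$.

### 4.3 Proof: Lower Bounds

We use a standard form of Assouad's lemma.

**Lemma 4.5.** *Let $D_v$ be indexed by $v\in\{\pm\eta/\sqrt m\}^m$. Suppose $H^2(P_{D_v},P_{D_{v'}})\ge a|v-v'|^2$ for all $v,v'$. Suppose also that $\sum_iH^2(P_{D_v}^{\sigma_i},P_{D_{v'}}^{\sigma_i})\le1/8$ whenever $v,v'$ differ in one coordinate. Then the minimax risk of the family is at least $a\eta^2/4$.*

*Proof.* Let $P_{D_{\hat v}}$ be the member closest to $\hat P$. Then $4H^2(\hat P,P_{D_v})\ge a|\hat v-v|^2$. The data laws at neighbouring vertices have total variation at most $1/2$. So for uniform $v$, each coordinate of $\hat v$ is wrong with probability at least $1/4$, and $\mathbb E|\hat v-v|^2\ge\eta^2$. ∎

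Let $M_l(D)=\mathbb E_{U\sim D}U^{\otimes l}$, and let $\|\cdot\|$ be the Frobenius norm.

**Lemma 4.6** (Doss et al., 2023, Theorem 4.2). *For $D,D'\in\mathcal B_k$ and $\sigma\ge1$, with constants depending only on $k$,*
$$H^2(P_D^\sigma,P_{D'}^\sigma)\asymp\sum_{l=1}^{2k-1}\sigma^{-2l}\|M_l(D)-M_l(D')\|^2.$$

The cited statement is the case $\sigma=1$. Dividing the atoms by $\sigma$ gives the general case.

**Proof of Theorem 4.4(a).** The first example bends a row of equally weighted classes. For $k=3$, He and Cheng (2026) use this configuration to bound estimators based on quadratic sketches.

Fix distinct $x_1,\dots,x_k\in[-\frac12,\frac12]$. Choose a nonzero $y\in[-\frac12,\frac12]^k$ with $\sum_jy_jx_j^l=0$ for $0\le l\le k-2$. The Vandermonde matrix is invertible, so $\sum_jy_jx_j^{k-1}\ne0$. For $v\in\mathbb R^{d-1}$ with $|v|=\eta\le1$, put
$$D_v=\frac1k\sum_{j=1}^k\delta_{(x_j,\,y_jv)}\in\mathcal B_k.$$
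Group the tensor entries by the number $b$ of indices among the last $d-1$ coordinates. This gives
$$\|M_l(D_v)-M_l(D_{v'})\|^2=\sum_{b=1}^l\binom lb\Big(\frac1k\sum_jx_j^{l-b}y_j^b\Big)^2\|v^{\otimes b}-v'^{\otimes b}\|^2.$$
The term $b=1$ vanishes for $l<k$ and is a positive multiple of $|v-v'|^2$ for $l=k$. The terms $b\ge2$ occur only for $l\ge2$ and are $O_k(\eta^2|v-v'|^2)$. By Lemma 4.6,
$$H^2(P_{D_v},P_{D_{v'}})\gtrsim|v-v'|^2,\qquad\sum_iH^2(P_{D_v}^{\sigma_i},P_{D_{v'}}^{\sigma_i})\lesssim(N_k+\eta^2N_2)|v-v'|^2.$$
Neighbouring vertices have $|v-v'|^2=4\eta^2/(d-1)$. So Lemma 4.5 applies with $\eta^2=c_k\min\{1,d/N_k,\sqrt{d/N_2}\}$.

For the remaining term we match moments, as in Wu and Yang (2020). Consider $k$-atomic laws on a line, with distinct atoms in $(-1,1)$ and positive weights. The map from their $2k-1$ free parameters to their first $2k-1$ moments is a local diffeomorphism, because the confluent Vandermonde matrix is invertible. We can therefore change moment $2k-1$ by $\pm\eta$ while fixing the lower moments, for every small $\eta$. Apply Lemmas 4.5 and 4.6 with $m=1$ and $\eta^2=c_k\min\{1,1/N_{2k-1}\}$. The larger of the two bounds is of order $\varepsilon_B$. ∎

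For the other parts we move a single class.

**Lemma 4.7.** *Let $G$ be a law on $\mathbb R$ with an atom of mass $\omega$ at $0$. Place $G$ on the first axis of $\mathbb R^d$, and obtain $D_v$ by moving that atom to $(0,v)$, where $|v|\le1$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Then, with absolute constants, for $\sigma\ge1$,*
$$H^2(P_{D_v}^\sigma,P_{D_{v'}}^\sigma)\asymp J(\sigma)\frac{|v-v'|^2}{\sigma^2},\qquad J(\sigma)=\int_{\mathbb R}\frac{\omega^2\varphi_\sigma^2}{G*\varphi_\sigma}.$$

*Proof.* By rescaling, take $\sigma=1$. Let $p=G*\varphi_1$, and let $\psi_v$ be the $\mathcal N(v,I_{d-1})$ density. The density of $P_{D_v}$ is
$$(p(x)-\omega\varphi_1(x))\,\psi_0(y)+\omega\varphi_1(x)\,\psi_v(y).$$
Both this density and that of $P_{D_{v'}}$ lie between $p(x)\min_a\psi_a(y)$ and $p(x)\max_a\psi_a(y)$, where $a\in\{0,v,v'\}$. By (1), it suffices to show that $\int(\psi_v-\psi_{v'})^2/\min_a\psi_a\lesssim|v-v'|^2$ and $\int(\psi_v-\psi_{v'})^2/\max_a\psi_a\gtrsim|v-v'|^2$.

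The first bound follows by summing over $a$ the estimate
$$\int\frac{(\psi_v-\psi_{v'})^2}{\psi_a}=\sum_{j\ge1}\frac{\|(v-a)^{\otimes j}-(v'-a)^{\otimes j}\|^2}{j!}\le|v-v'|^2\sum_{j\ge1}\frac{j^24^{j-1}}{j!}.$$
For the second, let $u$ be the unit vector along $v-v'$. Then $\int\langle u,y\rangle(\psi_v-\psi_{v'})=|v-v'|$ and $\int\langle u,y\rangle^2\max_a\psi_a\le5$. Apply Cauchy–Schwarz. ∎

**Proof of Theorem 4.4(b).** We put a rare class between two common ones, whose tails cover it once noise is added. Let
$$\omega=\max\{w,\varepsilon_U/3\}\le\tfrac13,\qquad L=\sqrt{2\log(1/\omega)},\qquad G=\omega\delta_0+\tfrac{1-\omega}2(\delta_{-L}+\delta_L).$$
Then $D_v\in\mathcal U_{k,w}$, and
$$G*\varphi_\sigma(x)=\varphi_\sigma(x)\big[\omega+(1-\omega)\,\omega^s\cosh(sLx)\big].$$
Since $\cosh\ge1$, we have $J(\sigma)\le\frac32\omega^{2-s}$ for every $\sigma$. Integrating over $|x|\le1/L$ gives $J(1)\gtrsim\omega/L$.

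Take $m=d-1$ and $\eta^2=c_0\varepsilon_U/\omega\le3c_0$. By Lemma 4.7 and (2), neighbouring vertices satisfy
$$\sum_iH^2(P_{D_v}^{\sigma_i},P_{D_{v'}}^{\sigma_i})\lesssim\frac{c_0}d\sum_i\varepsilon_U\,\omega^{1-s_i}\le c_0.$$
For small $c_0$, Lemma 4.5 gives risk $\gtrsim\eta^2\omega/L\asymp\varepsilon_U/L$. Finally, $L\lesssim\sqrt{\log(en/d)}$ because $\varepsilon_U\ge d/n$. ∎

**Proof of Theorem 4.4(c).** Put $\varepsilon=\varepsilon_2/3$ and
$$r=\frac{\log(1/\varepsilon)}{(1+s)^2},\qquad L=\sqrt{2r},\qquad\omega=e^{-(1+2s)r},\qquad G=\omega\delta_0+(1-\omega)\delta_L.$$
Here $\omega\le\varepsilon^{3/4}\le1/2$. Keeping only the common class in the denominator,
$$J(\sigma)\le2\omega^2e^{sL^2}=2\varepsilon^{2/(1+s)}.$$
The bound $G*\varphi_1(x)\ge\frac12(\omega\varphi_1(x))^{1-s}\varphi_1(x-L)^s$ gives
$$J(1)\le2\omega^{1+s}e^{s(1+s)r}=2\varepsilon.$$
For $x\le-sL$ we have $\varphi_1(x-L)\le\omega\varphi_1(x)$, so
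$$J(1)\ge\frac\omega2\,\mathbb P(Z\ge sL)\gtrsim\frac{\omega e^{-s^2r}}{1+L}=\frac\varepsilon{1+L}.$$
Thus $n_0J(1)+n_1J(\sigma)\le2d$. Lemmas 4.5 and 4.7 apply with $m=d-1$ and $\eta$ a small absolute constant. They give risk $\gtrsim\varepsilon/(1+L)$, and $1+L\lesssim\sqrt{\log(en/d)}$. ∎

## 5 What is a noisy sample worth for generation?

Let $n(\varepsilon,\sigma)$ be the number of samples at level $\sigma$ needed for a small minimax risk $\varepsilon$. The generation prices in Table 1 are the ratios $n(\varepsilon,1)/n(\varepsilon,\sigma)$.

**Bounded means.** Theorems 4.2(a) and 4.4(a) give
$$n(\varepsilon,\sigma)\asymp\frac d\varepsilon\min\Big\{\sigma^{2k},\frac{\sigma^4}\varepsilon\Big\}+\frac{\sigma^{4k-2}}\varepsilon.$$
The dimension term of the risk decays as $n^{-1/2}$ for $d\sigma^4\le n\le d\sigma^{4k-4}$, and only afterwards as $n^{-1}$.

The benefit of mixing observed by Daras et al. survives. Take $n_0=d$, $n_1=\sigma^{4k-2}$ and $\sigma^{2k-2}=d^2$. Either dataset alone has constant minimax risk, while their union has risk $O_k(1/d)$.

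**Unrestricted means.** For fixed $\sigma$ and $k\ge3$, up to logarithms,
$$n(\varepsilon,\sigma)\asymp\frac d\varepsilon\max\{\varepsilon,w\}^{-(1-1/\sigma^2)}.$$
The price falls as the target error decreases, until that error reaches the smallest permitted class weight. The exponent is the same for every fixed $k\ge3$. For example, if $w=0$ and the added noise doubles the variance, the scaling law changes from $d/n$ to $(d/n)^{2/3}$.

## 6 Limitations and Future Work

Our results are worst-case statements for identity-covariance components with known noise levels. They do not contradict the Wasserstein rates of Daras et al., and they make no prediction about FID. We do not track the dependence on $k$. For unrestricted means, a logarithmic gap remains, the upper bounds treat $\bar\sigma$ as a constant, and Algorithm 2 examines a number of candidates exponential in $d$. Whether those rates can be attained efficiently is left open.

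## A Bounded Means: Proof of Theorem 4.2(a)

Constants in this section depend only on $k$. If $\varepsilon_B\ge1/4$, any output suffices. Otherwise $N_2\ge d$ and $N_2\ge N_k\ge N_{2k-1}\ge4$. The sums of $\sigma_i^{-2l}$ over the three blocks differ by at most one. So each block carries at least $(N_l-2)/3\ge N_l/6$, for $l\in\{2,k,2k-1\}$. Let $U\sim D$.

### A.1 Finding the subspace

Define
$$\tau=\mathbb E_U|U-U_V|^2,\qquad f_\alpha=\mathbb E_U[(U-U_V)U_V^\alpha],\qquad\xi=\max_{|\alpha|\le k-1}|\hat f_\alpha-f_\alpha|.$$

**Lemma A.1.** $\mathbb E\tau^2\lesssim d/N_2$ *and* $\mathbb E\xi^2\lesssim d/N_k$.

*Proof.* The matrix in step 2 is unbiased for $M_2(D)$. Let $\zeta$ be its error in operator norm. For a unit vector $u$, the variable $\langle u,X_i\rangle^2$ has sub-exponential norm $O(\sigma_i^2)$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a $1/4$-net of the sphere give
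$$\zeta\lesssim\sqrt{\frac{d+t}{N_2}}+\frac{d+t}{N_2}$$
with probability at least $1-2e^{-t}$. Hence $\mathbb E\zeta^2\lesssim d/N_2$.

If $d\le k$, then $\tau=0$. Otherwise, since $M_2(D)$ has rank at most $k$, eigenvalue number $k+1$ of the estimated matrix is at most $\zeta$. The compression of $M_2(D)$ to $V^\perp$ therefore has operator norm at most $2\zeta$ and rank at most $k$. Its trace is $\tau$, so $\tau\le2k\zeta$.

Now condition on $V$ and on the latent mean $U_i$ of a sample in block 2. The two factors in step 3 are independent. Their means are $U_i-U_{i,V}$ and $U_{i,V}^\alpha$, and their second moments are $O(d\sigma_i^2)$ and $O(\sigma_i^{2k-2})$. So each summand is unbiased for $f_\alpha$ and has second moment $O(d\sigma_i^{2k})$. The weighted average has mean squared error $O(d/N_k)$, and there are $O(1)$ indices $\alpha$. ∎

**Lemma A.2.** *Let $D_W$ be the law of $U_W$. For $1\le l\le2k-1$,*
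$$\|M_l(D)-M_l(D_W)\|\lesssim\min\{\sqrt\tau,\ \xi+\tau\}.$$

*Proof.* Put $R=U-U_W$, so that $|R|\le|U-U_V|$. Projecting one tensor index at a time and using symmetry,
$$\|M_l(D)-M_l(D_W)\|\le l\,\|\mathbb E[R\otimes U^{\otimes(l-1)}]\|.$$
The right side is at most $l\,\mathbb E|R|\le l\sqrt\tau$. Replacing $U^{\otimes(l-1)}$ by $U_V^{\otimes(l-1)}$ changes the expectation by at most $(l-1)\tau$. It remains to show that $\|\mathbb E[R\otimes U_V^{\otimes(l-1)}]\|\lesssim\xi$.

For $|\alpha|\le k-1$, the vector $\mathbb E[R\,U_V^\alpha]$ is the projection of $f_\alpha$ onto $W^\perp$. Since $\hat f_\alpha\in W$, its norm is at most $\xi$.

To reach higher degrees, list the atoms as $\mu_1,\dots,\mu_k$, repeating one if necessary, and fix a unit vector $u\in V$. Divide $t^{l-1}$ by $\prod_j(t-\langle u,\mu_j\rangle)$. The remainder $q$ has degree at most $k-1$. Its coefficients are $O(1)$, because the divisor is monic with roots in $[-1,1]$. Almost surely $\langle u,U\rangle^{l-1}=q(\langle u,U_V\rangle)$, and so
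$$\big|\mathbb E[R\,\langle u,U_V\rangle^{l-1}]\big|\lesssim\xi.$$
The vector on the left is a homogeneous polynomial in $u$, in at most $k$ variables. It is $O(\xi)$ on the sphere, so each of its $O(1)$ vector coefficients is $O(\xi)$. This is the required bound. ∎

### A.2 Estimation in the subspace

By Lemmas 4.6, A.1 and A.2, and because $N_2\ge N_k$,
$$\mathbb E\,H^2(P_D,P_{D_W})\lesssim\min\{\mathbb E\tau,\ \mathbb E\xi^2+\mathbb E\tau^2\}\lesssim\min\Big\{\sqrt{\frac d{N_2}},\ \frac d{N_k}\Big\}.$$
Condition on $W$, which has dimension $O(1)$. Each summand in step 4 is unbiased for a moment of $D_W$ and has variance $O(\sigma_i^{4k-2})$. The estimated moments therefore have total mean squared error $O(1/N_{2k-1})$.

The nets contain a law whose moments are within $O(n^{-1/2})$ of those of $D_W$, and $n\ge N_{2k-1}$. By the triangle inequality and Lemma 4.6, the output satisfies $\mathbb E\,H^2(P_{\hat D},P_{D_W})\lesssim1/N_{2k-1}$. Adding the two errors proves the bound. The search has $n^{O_k(1)}$ candidates, which proves the running time. ∎

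## B Unrestricted Means: Proof of Theorem 4.2(b) and (c)

Here $c,C$ depend only on $k$ and $\bar\sigma$. Let $g_s(x)=e^{-s|x|^2/2}$. For a signed measure $G$, write $G_s=G*g_s$.

### B.1 The visibility of one class

Let $G$ be a finitely supported probability measure with an atom $z$ of mass $\omega$. Define the visibility of this atom by
$$\Psi_s=\max_x\frac{\omega^2g_s(x-z)^2}{G_s(x)}.$$
The ratio is at most $\omega g_s(x-z)$. So the maximum is attained and $\Psi_s\le\omega$.

**Lemma B.1.** *For $0<s\le1$, $\Psi_s\ge\omega^{1-s}\Psi_1$. If $G$ has at most two atoms, then also $\Psi_s\ge\frac18\Psi_1^{2/(1+s)}$.*

*Proof.* Since $g_s=g_1^s$, Jensen's inequality gives $G_s\le G_1^s$. Hence $\Psi_s\ge\omega^{2-2s}\Psi_1^s\ge\omega^{1-s}\Psi_1$, where the last step uses $\Psi_1\le\omega$. This also proves the second claim when $\omega\ge1/2$.

Otherwise, translate so that $z=0$, let $u$ be the other atom, and put $\beta=\log(1/\omega)$ and $r=|u|^2/2$. The function $G_s(x)$ is within a factor two of $\max\{\omega g_s(x),g_s(x-u)\}$. So $\Psi_s$ is within a factor two of $e^{-E_s}$, where
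$$E_s=\min_x\max_{0\le t\le1}\Big[(1+t)\beta+\frac s2|x|^2+st\langle x,u\rangle-str\Big]=\max_{0\le t\le1}(1+t)(\beta-str).$$
The minimum and maximum can be exchanged because the bracket is convex in $x$ and affine in $t\in[0,1]$.

Let $t$ attain $E_s$, and note that $E_s\ge\beta>0$. Using $st$ in the formula for $E_1$,
$$E_1\ge(1+st)(\beta-str)=\frac{1+st}{1+t}E_s\ge\frac{1+s}2E_s.$$
Therefore $\Psi_s\ge\frac12(\Psi_1/2)^{2/(1+s)}\ge\frac18\Psi_1^{2/(1+s)}$. ∎

### B.2 Reduction to one class

The next lemma limits cancellation between classes. It is a soft form of Turán's inequality for exponential sums (see Nazarov, 1993).

**Lemma B.2.** *Fix integers $m,K,N\ge1$. If a signed measure $\rho$ has at most $K$ atoms, all in the unit ball of $\mathbb R^m$, then*
$$\max_{|\alpha|\le N}\Big|\int u^\alpha\,d\rho\Big|\le C_{m,K,N}\int_{|t|\le1}\Big|\int e^{\langle t,u\rangle}d\rho(u)\Big|\,dt.$$

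*Proof.* For $\lambda\in[-1,1]^K$, let $f$ solve $\prod_j(\frac d{dr}-\lambda_j)f=0$ with initial data $a=(f(0),\dots,f^{(K-1)}(0))$. The integral $\int_0^1|f|r^{m-1}dr$ is continuous and positive on the compact set of pairs $(\lambda,a)$ with $|a|=1$. It is therefore at least a constant times $|a|$. The differential equation bounds $|f^{(j)}(0)|$ by a constant times $|a|$ for all $j\le N$.

Apply this to $f(r)=\int e^{r\langle v,u\rangle}d\rho(u)$ and integrate over unit vectors $v$. This bounds the $L^1$ norm on the sphere of the homogeneous polynomial $v\mapsto\int\langle v,u\rangle^jd\rho$. Its coefficients are positive multiples of the moments of degree $j$, and norms on a finite-dimensional space are equivalent. ∎

**Proposition B.3.** *Let $D\ne D'$ have at most $k$ atoms each. Put $h=H^2(P_D,P_{D'})$ and $\ell=\log(e/h)$. There are $G\in\{D,D'\}$, an atom $z$ of $G$, and $\theta\in(0,1]$ such that*
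$$\theta^2\Psi_1\ge\frac h{C\ell^C},\qquad H^2(P_D^\sigma,P_{D'}^\sigma)\ge\frac{\theta^2\Psi_s}{C\ell^C}\quad\text{for all }\sigma\in[1,\bar\sigma].$$

*Proof.* Restricting to the affine hull of the atoms changes neither the Hellinger distances nor $\Psi_s$. We may thus work in $\mathbb R^m$ with $1\le m<2k$. Let $\nu=D-D'$ and $L=A\sqrt\ell$. The constant $A=A(k,\bar\sigma)\ge2k$ is chosen last, and the constants below do not depend on it.

*Step 1: a point where the clean laws differ.* The function $\nu_1^2/(D_1+D_1')$ is at most $D_1+D_1'$. So the region farther than $C\sqrt\ell$ from all atoms contributes at most $h/2$ to the right side of (1). The remaining region has volume at most $C\ell^k$. Hence some $y$ satisfies
$$|\nu_1(y)|\ge\frac{\nu_1(y)^2}{D_1(y)+D_1'(y)}\ge ch\ell^{-k}\ge c'h^2.\tag{3}$$

*Step 2: choosing the class.* Join two atoms of $D+D'$ when their distance is at most $1/L$. There are at most $2k$ connected components, each of diameter at most $2k/L$. Some component $S$ has
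$$a:=\Big|\int_Sg_1(y-u)\,d\nu(u)\Big|\ge\frac{|\nu_1(y)|}{2k}.$$
Choose $G\in\{D,D'\}$ and $z\in S$ to maximize $\omega=G(\{z\})$. Then $|\nu|(S)\le2k\omega$.

By (3), some $u\in S$ has $g_1(y-u)\ge ch^2$. So $|y-z|\le L$ if $A$ is large. The diameter bound also gives
$$\Big|\log\frac{g_s(x-u)}{g_s(x-z)}\Big|\le C\qquad\text{whenever }u\in S,\ |x-z|\le L,\ s\le1.\tag{4}$$
Consequently $a\le C_1\omega g_1(y-z)$ for a constant $C_1$. Set $\theta=a/(C_1\omega g_1(y-z))$. Evaluating the ratio that defines $\Psi_1$ at $y$,
$$\theta^2\Psi_1\ge\frac{a^2}{C_1^2G_1(y)}\ge ch\ell^{-k}.$$
This is the first claim.

*Step 3: the class cannot be cancelled.* Fix $\sigma\in[1,\bar\sigma]$, and translate so that $\Psi_s$ is attained at the origin. Put $b=\theta\omega g_s(z)$. Then $b\le G_s(0)$ and $\theta^2\Psi_s=b^2/G_s(0)$. By Lemma B.1 and $\omega\ge\Psi_1$,
$$b\ge\theta^2\Psi_s\ge\omega\,\theta^2\Psi_1\ge ch^4.\tag{5}$$
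In particular $|z|\le C\sqrt\ell$. So for large $A$, the set $S$ lies in the ball $B=\{|u|\le L\}$.

Define $d\rho=\mathbf 1_B\,g_s\,d\nu$ and
$$Q(u)=\log\frac{g_1(y-u)}{g_1(y-z)}-\log\frac{g_s(u)}{g_s(z)}.$$
The quadratic polynomial $Q$ has coefficients $O(L^2)$, and $|Q|\le C$ on $S$ by (4). By construction,
$$\Big|\int_Se^Q\,d\rho\Big|=C_1b.$$

We replace this integrand by a polynomial. Newton interpolation of the exponential gives a univariate polynomial $q$ of degree less than $2k$, with bounded coefficients, such that $q(Q)=e^Q$ on $S$. Let $S'$ be the atoms of $D+D'$ in $B\setminus S$, and put
$$\chi(u)=1-\prod_{v\in S}\Big(1-\prod_{v'\in S'}\frac{\langle u-v',v-v'\rangle}{|v-v'|^2}\Big).$$
Then $\chi=1$ on $S$ and $\chi=0$ on $S'$. Since $|v-v'|>1/L$, the polynomial $\chi\cdot q(Q)$ has degree at most $C$ and coefficients at most $CL^C$.

Apply Lemma B.2 to the image of $\rho$ under $u\mapsto su/L$. Writing $\operatorname{avg}$ for the average over $|t|\le1/L$, we obtain
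$$b\le CL^C\operatorname{avg}\Big|\int e^{s\langle t,u\rangle}d\rho(u)\Big|.$$
For such $t$ we have $g_s(t)\ge1/2$. Bounding the contribution of the atoms outside $B$ also gives
$$\Big|\nu_s(t)-g_s(t)\int e^{s\langle t,u\rangle}d\rho(u)\Big|\le2e^{-sL^2/8}.$$
Thus $\operatorname{avg}|\nu_s|\ge2b'-2e^{-sL^2/8}$, where $b'=b/(CL^C)\le b$.

The quantity $L^Ce^{-sL^2/16}$ is bounded uniformly in $L$, and $e^{-sL^2/16}\le(h/e)^{A^2/(16\bar\sigma^2)}$. By (5), we can therefore fix $A$ so large that $2e^{-sL^2/8}\le b'$. Then $\operatorname{avg}|\nu_s|\ge b'$.

*Step 4: returning to Hellinger distance.* For $|t|\le1/L$, splitting the atoms of $G$ according to $B$ gives
$$G_s(t)\le e\,G_s(0)+e^{-sL^2/8}\le4G_s(0).$$
Also $D_s+D_s'\le2G_s+|\nu_s|$. The function $r\mapsto r^2/(8G_s(0)+r)$ is convex and increasing on $[0,\infty)$. By (1), Jensen's inequality and $b'\le G_s(0)$,
$$H^2(P_D^\sigma,P_{D'}^\sigma)\ge cL^{-m}\frac{b'^2}{9G_s(0)}\ge\frac{\theta^2\Psi_s}{CL^C}.$$
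Since $L=A\sqrt\ell$, this is the second claim. ∎

**Corollary B.4.** *For distinct $D,D'\in\mathcal U_{k,w}$ and $\sigma\in[1,\bar\sigma]$, with $h$ and $\ell$ as above,*
$$H^2(P_D^\sigma,P_{D'}^\sigma)\ge\frac{h\max\{h,w\}^{1-s}}{C\ell^C}.$$
*If $k=2$, the numerator may be replaced by $h^{2/(1+s)}$.*

*Proof.* The atom in Proposition B.3 has $\omega\ge w$ and $\omega\ge\Psi_1\ge h/(C\ell^C)$. Lemma B.1 gives $\theta^2\Psi_s\ge\omega^{1-s}\theta^2\Psi_1$. For $k=2$, it also gives $\theta^2\Psi_s\ge\frac18(\theta^2\Psi_1)^{2/(1+s)}$, because $\theta\le1$. ∎

### B.3 Analysis of Algorithm 2

**Lemma B.5** (Birgé, 1984; Le Cam, 1986, Section 16.4). *For finitely many $i$, let $\mathcal P_i,\mathcal Q_i$ be convex sets of densities with $H(P,Q)\ge r_i\ge0$ for all $P\in\mathcal P_i$ and $Q\in\mathcal Q_i$. Given independent observations, there is a test of "observation $i$ has its law in $\mathcal P_i$ for every $i$" against the same statement for $\mathcal Q_i$, with both error probabilities at most $\exp(-\sum_ir_i^2)$.*

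*Proof of Theorem 4.2(b) and (c).* Since $\varepsilon_U,\varepsilon_2\ge1/T$, we may assume that $T$ exceeds a large constant.

*The list contains a good candidate.* Step 1 uses at most $(eT)^d$ subsets, and each net has at most $(3\bar\sigma T)^d$ points. Hence $\log|\mathcal L|\le Cd\log T$.

Call a class heavy if its mass is at least $24(\log T)/T$. There are at least $n/3$ even-indexed samples, so a heavy class has at least $8d\log T$ of them in expectation. By Chernoff's bound, it has at least $d$ except with probability $1/T$. Given the class labels, the average of the first $d$ has mean squared distance at most $\bar\sigma^2$ from the class mean. By Markov's inequality, it lies within $\bar\sigma\sqrt T$ except with probability $1/T$.

So with probability at least $1-2k/T$, every heavy atom is within $T^{-1/2}$ of a net point. Move the heavy atoms to those points, move the others to arbitrary net points, and round the weights. Call the result $F^\circ\in\mathcal L$. By convexity, moving the atoms costs at most $1/(8T)+24k(\log T)/T$ in squared Hellinger distance. Rounding costs at most $1/(2T)$. The triangle inequality gives
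$$H^2(P_D^\sigma,P_{F^\circ}^\sigma)\le\kappa^2\qquad\text{for all }\sigma\ge1.$$
From now on, condition on even-indexed samples for which such an $F^\circ$ exists.

*The tournament fits the noisy laws.* Hellinger balls are convex, and $(x-2\kappa)_+^2\ge x^2/2-4\kappa^2$. By Lemma B.5, a candidate $F$ beats $F^\circ$ with probability at most $\exp(-\mathrm{dist}(F,F^\circ)^2/2+4n\kappa^2)$. Put
$$t^2=2\big(\log|\mathcal L|+4n\kappa^2+\log T\big)\le Cd\log T.$$
Except with probability $1/T$, the score of $F^\circ$ is at most $t$, and hence so is the score of the output $\hat D$. If $\hat D\ne F^\circ$, one of them beat the other. In every case $\mathrm{dist}(\hat D,F^\circ)\le t$.

*Passing to the clean law.* Let $h=H^2(P_{\hat D},P_{F^\circ})$, and suppose $h\ge\varepsilon_U$. Then $\log(e/h)\le\log(eT)$. The summands in (2) are nonincreasing in $\sigma_i$, so the odd indices carry at least half of each sum. Both candidates belong to $\mathcal U_{k,w}$, and Corollary B.4 gives
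$$Cd\log T\ \ge\ \frac{\sum_{i\text{ odd}}h\max\{h,w\}^{1-s_i}}{C\log^C(eT)}\ \ge\ \frac h{\varepsilon_U}\cdot\frac{d/2}{C\log^C(eT)}.$$
Thus $h\le C\varepsilon_U\log^C(eT)$, which also holds when $h<\varepsilon_U$.

Finally, $H^2(P_{\hat D},P_D)\le2h+2\kappa^2$, and the failure events add at most $(2k+1)/T$ to the risk. This proves (b).

For (c), use the second part of Corollary B.4 in the same argument. When $h\ge\varepsilon_2$, we have $h^{2/(1+s_i)}\ge(h/\varepsilon_2)\,\varepsilon_2^{2/(1+s_i)}$, so the odd indices again sum to at least $(h/\varepsilon_2)\,d/2$. ∎
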